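# Sharp Convergence Rates for Differentiable Annealed Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable annealed importance sampling (DAIS) bounds the log marginal likelihood from below using $K$ uncorrected leapfrog transitions. The best known guarantee on its gap is $O(K^{-1/2})$, proved for Bayesian linear regression with full momentum refreshment. We improve this rate and remove the Gaussian assumption. For smooth models satisfying a log-Sobolev inequality, log-concave or not, the unmodified algorithm has gap $O(K^{-2/3})$ when the refreshment is proportional to the step size. Periodic schedules of signed steps improve this to $O(K^{-1+\epsilon})$ for every $\epsilon>0$. For linear regression, tapered steps give $O(K^{-1})$. We also prove lower bounds. If prior and posterior differ in entropy, no schedule beats $1/K$. If the posterior is moreover non-Gaussian, $K^{-2/3}$ is the exact rate for linear annealing with a small constant step size and constant refreshment. Finally, we extend the known inconsistency under gradient noise to non-Gaussian models and partial refreshment.

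## 1 Introduction

Annealed importance sampling (AIS) [Neal, 2001] estimates the marginal likelihood by moving a particle from the prior to the posterior. Its Metropolis–Hastings corrections make the estimate discontinuous in the model parameters. Zhang et al. [2021] and Geffner and Domke [2021] showed that the corrections can be dropped from Hamiltonian transitions without biasing the estimate. The resulting algorithm, DAIS, gives a variational bound that can be optimized by gradient methods.

Without the corrections, integration error accumulates along the whole trajectory and loosens the bound. Zhang et al. [2021, Theorem 1] controlled this error for Bayesian linear regression. With full refreshment, linear annealing and step size $K^{-c}$ for $c\ge 1/4$, they proved that the gap is $O(K^{2c-1})$, and hence at best $O(K^{-1/2})$. AIS with exactly invariant transitions achieves $O(1/K)$. This leaves open whether the slower rate is inherent to DAIS, and what happens with partial refreshment or a non-Gaussian model.

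We answer these questions by the upper and lower bounds below. The lower bounds assume that prior and posterior have different entropies.

| Model | Tuning | Upper bound | Lower bound |
|---|---|---|---|
| Smooth, log-Sobolev, non-Gaussian | linear annealing, small constant step, constant refreshment | $O(K^{-2/3})$ | $\Omega(K^{-2/3})$ |
| Smooth, log-Sobolev | free schedules | $O(K^{-1+\epsilon})$ | $\Omega(K^{-1})$ |
| Linear regression | free schedules | $O(K^{-1})$ | $\Omega(K^{-1})$ |

The general upper bound rests on a hypercontractive estimate for blocks of transitions that is uniform in the step size. It is non-asymptotic and also controls the variance of the estimate. The lower bounds rest on an identity that expresses the gap through the departure of the momenta from equilibrium.

## 2 Background

### 2.1 Marginal Likelihood Estimation

Let $p_0=e^{-U_0}$ be a prior density on $\mathbb R^d$ and let $V(\theta)=-\log p(\mathcal D\mid\theta)$. For $\beta\in[0,1]$ put
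$$U_\beta=U_0+\beta V,\qquad Z_\beta=\int e^{-U_\beta},\qquad p_\beta=e^{-U_\beta}/Z_\beta .$$
Then $p_1$ is the posterior and $Z=Z_1<\infty$ is the marginal likelihood. On phase space we write $z=(\theta,v)$, $\pi=\mathcal N(0,I_d)$, $\mu_\beta=p_\beta\otimes\pi$ and $H_\beta(z)=U_\beta(\theta)+|v|^2/2$. Any other fixed mass matrix reduces to this case by a linear change of variables.

### 2.2 Differentiable Annealed Importance Sampling

The leapfrog map $\Psi_{\beta,\eta}(\theta,v)=(\theta',v')$ is
$$x=\theta+\tfrac\eta2v,\qquad v'=v-\eta\nabla U_\beta(x),\qquad \theta'=x+\tfrac\eta2v'. \tag{1}$$
It preserves volume and has inverse $\Psi_{\beta,-\eta}$. Fix deterministic schedules $\beta_k\in[0,1]$, $\eta_k\in\mathbb R$ and $\gamma_k\in[0,1]$, with $\beta_0=0$ and $\beta_K=1$, and let $\Phi_k=\Psi_{\beta_k,\eta_k}$. DAIS draws $z_0\sim\mu_0$ and computes $z_k=(\theta_k,v_k)$ by
$$\hat z_k=(\theta_k,\hat v_k)=\Phi_k(z_{k-1}),\qquad v_k=\gamma_k\hat v_k+\sqrt{1-\gamma_k^2}\,\xi_k, \tag{2}$$
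with independent $\xi_k\sim\pi$. Its estimate, its bound and the gap are
$$\hat Z=\frac{e^{-U_1(\theta_K)}}{p_0(\theta_0)}\prod_{k=1}^K\frac{\pi(\hat v_k)}{\pi(v_{k-1})},\qquad \mathcal L_{\rm DAIS}=\mathbb E\log\hat Z,\qquad \mathcal G=\log Z-\mathcal L_{\rm DAIS}.$$
By telescoping, the *work* $W=\log(Z/\hat Z)$ satisfies
$$W=\sum_{k=1}^Kw_k(z_{k-1}),\qquad w_k(z)=\log\frac{\mu_{\beta_{k-1}}(z)}{\mu_{\beta_k}(\Phi_kz)} .$$

Suppose that transitions $j+1,\dots,j+m$ are run from $z_j\sim\mu_{\beta_j}$, and let $W_{\rm blk}$ be the sum of their $w_k$. Each $\Phi_k$ preserves volume and each refreshment preserves $\mu_{\beta_k}$. Induction on $m$ therefore gives, for $f\ge0$,
$$\mathbb E\big[e^{-W_{\rm blk}}f(z_{j+m})\big]=\int f\,d\mu_{\beta_{j+m}}. \tag{3}$$
This is a form of the identity of Jarzynski [1997]. In particular, $\mathbb E\hat Z=Z$ and $\mathcal G=\mathbb EW\ge0$.

## 3 DAIS of Higher Order

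Real numbers $c_1,\dots,c_s$ with sum one form a *scheme of order $r$* if
$$\Phi_{\beta,\eta}=\Psi_{\beta,c_s\eta}\circ\dots\circ\Psi_{\beta,c_1\eta}$$
has the same $\eta$-derivatives at $0$, up to order $r$, as the exact flow of $H_\beta$. A single leapfrog step has order 2. If a symmetric scheme has even order $r$, then three copies with weights $(b,1-2b,b)$, where $b=1/(2-2^{1/(r+1)})$, form a symmetric scheme of order $r+2$ [Yoshida, 1990]. Every even order $r$ is thus reached with $s=3^{r/2-1}$.

By *DAIS of order $r$* we mean (2) with $\Phi_k=\Phi_{\beta_k,\eta}$. For $r=2$ this is the original algorithm. For larger $r$ it is the original algorithm run for $sK$ steps, with periodic signed step sizes and a refreshment after every $s$-th step. The estimate remains unbiased and differentiable, and the cost grows by the constant factor $s$.

## 4 Convergence Analysis

We use the following assumption, in which $\|\cdot\|$ is the operator norm.

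**Assumption $A_r$.** The functions $U_0,V$ are $C^{r+2}$. There are $L<\infty$ and $\alpha\in(0,1]$ such that, for all $\beta\in[0,1]$:

1. $\|\nabla^jU_\beta\|\le L$ everywhere, for $2\le j\le r+2$.
2. $p_\beta$ satisfies the log-Sobolev inequality $\mathrm{Ent}_{p_\beta}(e^f)\le\frac1{2\alpha}\int|\nabla f|^2e^f\,dp_\beta$.

With a Gaussian prior, $A_r$ holds for every $r$ in linear and logistic regression, by the Bakry–Émery criterion. By the Holley–Stroock principle it also holds whenever $V$ and its derivatives are bounded, which allows multimodal posteriors.

Fix $R\ge\sqrt d$ such that $|\nabla U_\beta(0)|\le R$ and $\int e^{|\theta|^2/R^2}dp_\beta\le2$ for all $\beta$. Such an $R$ exists: the log-Sobolev inequality gives $p_0$ and $p_1$ Gaussian tails, and every $p_\beta$ is at most a fixed multiple of $p_0+p_1$.

### 4.1 Faster Convergence in the Full-Batch Setting

Assume $A_r$ and fix a friction $a>0$. We run DAIS of order $r$ with
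$$\beta_k=k/K,\qquad \gamma_k=\gamma=e^{-a\eta},\qquad T=K\eta,$$
where $\eta>0$. In this subsection and its proofs, constants depend only on $L$, $a$ and the scheme.

One transition mixes very little when $\eta$ is small, so we group transitions. A *block* consists of $m\ge2$ consecutive transitions $j+1,\dots,j+m$ with $\tau_*/4\le m\eta\le\tau_*$, where $\tau_*$ is the constant in Lemma 1. We study a block started from $z\sim\mu_{\beta_j}$. Let $\xi$ be its noise and $Y=Y(z,\xi)$ its final state. For $F\ge0$ define
$$\|F\|_{b,t}=\Big(\int\big(\mathbb E_\xi F(z,\xi)^b\big)^{t/b}\,d\mu_{\beta_j}(z)\Big)^{1/t},\qquad \|F\|_b=\|F\|_{b,b}.$$
The key fact is that averaging over the noise of a block improves integrability by an amount independent of $\eta$.

**Lemma 1.** *There are constants $\tau_*\in(0,1]$ and $C\ge1$ with the following property. Let $\kappa=\alpha/(Cd^2)$ and $1\le b\le b'\le t\le b'+\kappa(b'-b)$. Then every block satisfies $\|f(Y)\|_{b,t}\le\|f(Y)\|_{b'}$ for all measurable $f\ge0$.*

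The work of one block has size $1/T+\eta^r$. Identity (3) cancels its first-order effect on exponential moments.

**Lemma 2.** *There is a constant $C$ such that, if $q\ge1$ and $CqR^2(\eta+1/T)\le1$, every block satisfies*
$$\log\mathbb E\,e^{\lambda W_{\rm blk}}\le Cq^2\delta^2\quad\text{for }|\lambda|\le q,\qquad\text{where }\delta^2=R^4/T^2+R^{2r+4}\eta^{2r}.$$

Lemma 1 lets us add the contributions of the $O(T)$ blocks as if they were independent, at the price of a factor $1/\kappa$. This gives the main result.

**Theorem 1.** *Assume $A_r$ and let $\Gamma=d^2/\alpha$. There is a constant $C$ such that, whenever $C\,\Gamma R^2(\eta+1/T)\le1$,*
$$\max\Big\{\mathcal G,\ \log\big(1+\mathrm{Var}(\hat Z/Z)\big)\Big\}\le C\,\Gamma\Big(\frac{R^4}{K\eta}+R^{2r+4}K\eta^{2r+1}\Big).$$
*With $\eta=K^{-1/(r+1)}$, the gap and the relative variance are $O(K^{-r/(r+1)})$. In particular, the original algorithm with $\eta=K^{-1/3}$ and $\gamma=e^{-a\eta}$ has gap $O(K^{-2/3})$.*

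If $A_r$ holds for all $r$, the gap can therefore be made $O(K^{-1+\epsilon})$ for every $\epsilon>0$, using $O(K)$ gradient evaluations. We have not optimized the polynomial dependence on $d$, $R$ and $1/\alpha$.

### 4.2 The Optimal Rate for Bayesian Linear Regression

Now let the prior be $\mathcal N(m_p,\Lambda_p^{-1})$ and let $y\sim\mathcal N(X\theta,\sigma_y^2I)$. Then $p_\beta$ is Gaussian with precision $\Lambda_p+\beta X^\top X/\sigma_y^2$. Put $\bar\eta=\|\Lambda_p+X^\top X/\sigma_y^2\|^{-1/2}$.

Here each leapfrog step exactly preserves a slightly narrower Gaussian. DAIS is thus exact AIS along a perturbed path, and integration error enters only through changes in the step size.

**Theorem 2.** *Fix $\gamma_k=\gamma\in[0,1)$. Let $\beta_k$ be nondecreasing, and let $\eta_1,\dots,\eta_K\in(0,\bar\eta]$ be first nondecreasing and then nonincreasing. Set $\eta_0=\eta_{K+1}=0$, $\beta_{K+1}=1$ and $\Delta_k=\beta_k-\beta_{k-1}+|\eta_k^2-\eta_{k-1}^2|$. Then*
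$$\mathcal G\le C\Big(\Delta_1^2+\Delta_{K+1}^2+\sum_{k=2}^K\frac{\Delta_k^2}{\eta_k^2}\Big), \tag{4}$$
*where $C$ depends only on the model and $\gamma$. In particular:*

*(a) If $\beta_k=k/K$ and $\eta_k=\eta$, then $\mathcal G=O\big(1/(K\eta^2)+\eta^4\big)$.*

*(b) If $n_k=\min(k,K+1-k)$, $\eta_k=\bar\eta\,n_k/K$ and $\beta_k-\beta_{k-1}=n_k/\sum_jn_j$, then $\mathcal G=O(1/K)$.*

Part (a) contains Theorem 1 of Zhang et al. [2021] and widens its range from $c\ge1/4$ to $c\ge1/6$. It gives $O(K^{-2/3})$ in exactly their setting, and confirms their expectation that the result extends to $\gamma>0$. Part (b) attains the rate of perfect transitions.

### 4.3 Lower Bounds

Let $q_k$ be the law of $\theta_k$, and let $h$ denote differential entropy. We measure how far the momentum is from equilibrium, before and after refreshment, by
$$D_k=\mathrm{KL}\big(\mathrm{law}(\hat z_k)\,\|\,q_k\otimes\pi\big),\qquad D_k'=\mathrm{KL}\big(\mathrm{law}(z_k)\,\|\,q_k\otimes\pi\big),$$
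with $D_0=D_0'=0$.

**Lemma 3.** *Assume $A_2$, and let the $\Phi_k$ in (2) be any Lipschitz volume-preserving diffeomorphisms. Then $D_k'\le\gamma_k^2D_k$, and*
$$\mathcal G=\mathrm{KL}(q_K\|p_1)+\sum_{k=1}^K(D_k-D_{k-1}')\ \ge\ \mathrm{KL}(q_K\|p_1)+D_K+\sum_{k<K}(1-\gamma_k^2)D_k .$$

A small gap therefore forces the momenta to stay close to $\pi$. Three effects push them away: entropy has to be exchanged, mass has to be moved, and on a non-Gaussian target the leapfrog step skews the momentum distribution.

**Theorem 3.** *Assume $A_2$ and $h(p_0)\ne h(p_1)$. The following hold for all $K$, with constants $c,\eta_*>0$ depending only on the model.*

*(a) For all schedules $(\beta_k,\eta_k,\gamma_k)$,*
$$\mathcal G\ge\frac{c}{1+\sum_{k<K}(1-\gamma_k^2)}\ge\frac cK .$$

*(b) Suppose also that $p_1$ is not Gaussian. Run the original algorithm with $\beta_k=k/K$, a constant $\eta\in(0,\eta_*]$ and a constant $\gamma\in[0,1]$, both of which may depend on $K$. With $\omega=1-\gamma^2$,*
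$$\mathcal G\ge c\Big(\sqrt{\frac\omega K}+\frac1{1+K\omega}\Big)\ge\frac c2K^{-2/3}.$$

The entropy condition holds in linear regression whenever $X\ne0$, so Theorem 2(b) is optimal. The conditions of (b) hold under $A_2$ for a Gaussian prior and any convex non-quadratic $V$, as in logistic regression. Indeed, the Brascamp–Lieb inequality bounds the posterior covariance by the prior covariance, and Gaussians uniquely maximize entropy at a given covariance.

In the setting of (b), a fixed $\gamma<1$ cannot beat $K^{-1/2}$. The rate $K^{-2/3}$ requires $1-\gamma\asymp K^{-1/3}$, which is the scaling used in Theorem 1.

### 4.4 Inconsistency in the Stochastic Setting

Zhang et al. [2021, Theorem 2] showed that additive gradient noise makes DAIS inconsistent for linear regression with $\gamma=0$. Lemma 3 gives an explicit version for general models. In step $k$, replace $\nabla U_{\beta_k}$ by $\nabla U_{\beta_k}-\varepsilon_k$. We take the $\varepsilon_k$ to be centered and independent of each other and of $(z_0,\xi)$, with $0<\sigma_\varepsilon^2\le\mathbb E|\varepsilon_k|^2<\infty$.

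**Theorem 4.** *Assume $A_2$, and let $\Delta$ be the distance between the prior and posterior means. For every $K$ and all schedules with $\gamma_k\le\gamma<1$, stochastic DAIS satisfies*
$$\mathcal G\ge\min\Big\{\tfrac12(1-\gamma^2)\sigma_\varepsilon\Delta,\ \tfrac18\alpha\Delta^2\Big\}.$$

## 5 Related Works

The closest work is Zhang et al. [2021]. Jankowiak and Phan [2022] analyze subsampled and surrogate variants in the same Gaussian setting, with $\gamma=0$ and $\eta\sim K^{-1/4}$. Zenn and Bamler [2024] study which initial distribution the DAIS objective selects. For AIS with exactly invariant kernels, the rate $1/K$ appears in Grosse et al. [2013] under perfect transitions, and in Patel et al. [2027] under geometric ergodicity. Those results do not cover uncorrected kernels.

Guo et al. [2026] show that one run of AIS with discretized overdamped Langevin steps reaches relative error $\epsilon$ at cost $\tilde O(\epsilon^{-4})$. Theorem 1 and Chebyshev's inequality give $O(\epsilon^{-2-2/r})$ for one run of DAIS. Their result needs less smoothness and no log-Sobolev inequality, and its explicit dependence on $d$ is better. Nagler et al. [2026] treat the final sample of annealed underdamped dynamics for log-concave targets. Monmarché [2022] and Camrud et al. [2023] prove entropy bounds for ideal and unadjusted generalized Hamiltonian Monte Carlo. These sampling results concern the law of an iterate, whereas $\mathcal G$ depends on the whole path.

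Our proofs borrow several ideas. Combining a gradient estimate with a functional inequality to obtain hypercontractivity is in the spirit of Wang [1997], and the differentiation of norms follows Gross [1975] and Bobkov et al. [2001]. Our gradient estimate is a discrete Bismut formula. For the kinetic diffusion, see Guillin and Wang [2012] for such formulas and Li and Lu [2026] for hypercontractivity. Decoupling blocks by hypercontractivity goes back to Guerra et al. [1975]. The view of integration error as work is developed by Sivak et al. [2013], and transport bounds on dissipation by Aurell et al. [2012]. The modified quadratic energy conserved by leapfrog is classical [Hairer et al., 2006].

## 6 Conclusion

The rate $K^{-1/2}$ is not inherent to DAIS. On smooth non-Gaussian log-Sobolev models, constant parameters give the sharp rate $K^{-2/3}$. Free schedules bring the exponent arbitrarily close to its optimal value 1, and attain it for linear regression. We have not determined whether exactly $O(1/K)$ is attainable for non-Gaussian models, or the best dependence on dimension. Theorem 3(b) also does not cover step sizes above $\eta_*$.

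## Appendix A: Proofs

We use three standard facts [Bakry et al., 2014].

- The log-Sobolev inequality tensorizes, and $\pi$ satisfies it with constant 1. Hence $\mu_\beta$ satisfies it with constant $\alpha$.
- If $p$ satisfies it with constant $\alpha$, then $\mathcal W_2^2(q,p)\le\frac2\alpha\mathrm{KL}(q\|p)$, where $\mathcal W_2$ is the Wasserstein distance (Talagrand's inequality).
- Refreshment with parameter $\gamma$ is the Ornstein–Uhlenbeck kernel at time $-\log\gamma$. It contracts $\mathrm{KL}(\cdot\|\pi)$ by the factor $\gamma^2$.

### A.1 Estimates for One Transition

Let $\rho(z)=R+|z|$, $0<\eta\le1$ and $\Phi=\Phi_{\beta,\eta}$. The map $\Phi$ is a composition of $3s$ maps of the forms
$$(\theta,v)\mapsto(\theta+b\eta v,\ v),\qquad(\theta,v)\mapsto(\theta,\ v-b\eta\nabla U_\beta(\theta)),$$
and the coefficients $b$ of each type sum to one. Each factor is the identity plus $\eta$ times a vector field of size $O(\rho)$ with bounded first and second derivatives. Therefore
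$$\Phi(z)=z+\eta\,(v,-\nabla U_\beta(\theta))+O(\eta^2\rho(z)), \tag{5}$$
$$D\Phi=\begin{pmatrix}I+O(\eta^2)&\eta I+O(\eta^2)\\O(\eta)&I+O(\eta)\end{pmatrix},\qquad\|D^2\Phi\|\le C\eta. \tag{6}$$

The energy error satisfies
$$|H_\beta(\Phi z)-H_\beta(z)|\le C\min\{\eta^2\rho(z)^2,\ \eta^{r+1}\rho(z)^{r+2}\}. \tag{7}$$
The first bound follows from (5), because $\nabla H_\beta$ is Lipschitz, has size $O(\rho)$, and is orthogonal to $(v,-\nabla U_\beta)$.

For the second, the chain rule and induction over the factors give $|\partial_\eta^j\Phi_{\beta,\eta}(z)|\le C\rho(z)^j$ for $1\le j\le r+1$. This uses derivatives of $U_\beta$ up to order $r+2$. The $(r+1)$-st $\eta$-derivative of the energy error is then $O(\rho^{r+2})$. Its derivatives of order at most $r$ vanish at $\eta=0$, since the exact flow conserves $H_\beta$. Taylor's theorem gives (7).

### A.2 Proof of Lemma 1

Number the transitions of the block $1,\dots,m$. Put $\tau=m\eta\le1$, $\sigma=\sqrt{1-\gamma^2}$ and $\varsigma=\sigma\sqrt m$. Then $(1-e^{-2a})\tau\le\varsigma^2\le2a\tau$.

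**Step 1: the noise controls the final state.** By (6), a first variation with respect to $(z,\xi)$ obeys
$$|\dot z_k|\le(1+C\eta)|\dot z_{k-1}|+\sigma|\dot\xi_k|.$$
Hence $\max_k|\dot z_k|\le C(|\dot z_0|+\varsigma|\dot\xi|)$, where $|\dot\xi|$ is the Euclidean norm on $\mathbb R^{md}$. A second variation obeys the same recursion, with the last term replaced by $C\eta$ times a product of two first variations. So the first and second derivatives of $Y$ in $(z,\xi)$ have operator norm at most $C$.

Now take $\dot z_0=0$ and $|\dot\xi|=1$. By (6),
$$\dot v_k=\dot v_{k-1}+\sigma\dot\xi_k+O(\eta\varsigma),\qquad\dot\theta_k=\dot\theta_{k-1}+\eta\dot v_{k-1}+O(\eta^2\varsigma).$$
Summing gives, with a constant independent of $\tau$,
$$\Big(\frac{\dot\theta_m}{\tau\varsigma},\frac{\dot v_m}{\varsigma}\Big)=S\dot\xi+O(\tau),\qquad S\dot\xi=\frac1{\sqrt m}\sum_{i=1}^m\Big(\big(1-\tfrac im\big)\dot\xi_i,\ \dot\xi_i\Big).$$
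The matrix $SS^\top$ is the tensor product of $I_d$ with a $2\times2$ Gram matrix. That Gram matrix has trace at most 2 and determinant $(1-m^{-2})/12\ge1/16$, so its eigenvalues are at least $1/32$. Thus $|S\dot\xi|\ge|\dot\xi|/6$ on the $2d$-dimensional space $(\ker S)^\perp$.

Choose $\tau_*$ so that the $O(\tau)$ term is at most $1/12$ for $\tau\le\tau_*$. Let $\zeta\sim\mathcal N(0,I_{2d})$ be orthonormal coordinates of the projection of $\xi$ onto $(\ker S)^\perp$. Since $\tau\ge\tau_*/4$, the square matrix $J=\partial_\zeta Y$ is invertible everywhere, with $\|J^{-1}\|\le12/(\tau\varsigma)\le C$.

**Step 2: a gradient estimate.** Let $g$ be smooth, bounded above and away from zero, with bounded gradient. Put $Pg(z)=\mathbb E_\xi g(Y)$. Fix $z$ and a unit vector $u$, and let $\phi=J^{-1}(\partial_zY)u$. Step 1 gives $|\phi|\le C$ and $\|\partial_\zeta\phi\|\le C$. Gaussian integration by parts in $\zeta$ yields
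$$u\cdot\nabla Pg(z)=\mathbb E_\xi\big[\phi\cdot\nabla_\zeta(g(Y))\big]=\mathbb E_\xi[g(Y)\,\Xi],\qquad\Xi=\phi\cdot\zeta-\mathrm{div}_\zeta\phi .$$
The variable $\Xi$ is centered, and $|\Xi|\le C(|\zeta|+d)$. It is therefore sub-Gaussian: $\mathbb E_\xi e^{\lambda\Xi}\le e^{\nu\lambda^2/2}$ for all real $\lambda$, with $\nu=Cd^2\ge1$ [Vershynin, 2018, Proposition 2.5.2].

The variational formula for entropy gives
$$\lambda\,\mathbb E_\xi[g(Y)\Xi]\le\mathrm{Ent}_\xi(g(Y))+\tfrac12\nu\lambda^2Pg .$$
Optimizing over $\lambda$ and $u$, we obtain
$$|\nabla Pg|^2\le2\nu\,Pg\cdot\mathrm{Ent}_\xi(g(Y)). \tag{8}$$

**Step 3: differentiating the norm.** Let $f$ be in the same class as $g$, and put $F_b=b^{-1}\log P(f^b)$. Direct differentiation gives
$$\partial_bF_b=\frac{\mathrm{Ent}_\xi(f(Y)^b)}{b^2P(f^b)}.$$
So (8) with $g=f^b$ reads $|\nabla F_b|^2\le2\nu\,\partial_bF_b$.

Let $\mu=\mu_{\beta_j}$ and $M(b,t)=\log\|f(Y)\|_{b,t}=t^{-1}\log\int e^{tF_b}d\mu$. Write $\langle\cdot\rangle$ for the mean under the probability measure proportional to $e^{tF_b}\mu$. The log-Sobolev inequality gives
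$$\partial_tM=\frac{\mathrm{Ent}_\mu(e^{tF_b})}{t^2\int e^{tF_b}d\mu}\le\frac1{2\alpha}\langle|\nabla F_b|^2\rangle\le\frac\nu\alpha\langle\partial_bF_b\rangle=\frac\nu\alpha\,\partial_bM .$$
With $\kappa=\alpha/\nu$, the function $M$ is thus nondecreasing in the direction $(1,-\kappa)$. It is also nondecreasing in $t$. Hence
$$M(b,t)\le M\big(b,\ b'+\kappa(b'-b)\big)\le M(b',b').$$
For general $f\ge0$ with $\|f(Y)\|_{b'}<\infty$, choose $f_n$ in the above class with $f_n(Y)\to f(Y)$ in $L^{b'}$ and almost surely, and apply Fatou's lemma. ∎

### A.3 Proof of Lemma 2

Since $\partial_\beta\log Z_\beta=-\int V\,dp_\beta$,
$$w_k(z)=H_{\beta_k}(\Phi_kz)-H_{\beta_k}(z)+\int_{\beta_{k-1}}^{\beta_k}\Big(V(\theta)-\int V\,dp_\beta\Big)d\beta .$$
We have $|V(\theta)-V(0)|\le2R|\theta|+L|\theta|^2$ and $\int|\theta|^2dp_\beta\le R^2$. The last term is therefore $O(\rho(z)^2/K)$.

Let $\rho_*$ be the maximum of $\rho(z_k)$ along the block, including its initial state. Using (7) and $m\le1/\eta$,
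$$|W_{\rm blk}|\le C(\eta+1/T)\rho_*^2,\qquad|W_{\rm blk}|\le C\big(\rho_*^2/T+\eta^r\rho_*^{r+2}\big). \tag{9}$$

By (5), $z_k=z_{k-1}+(0,\sigma\xi_k)+O(\eta\rho(z_{k-1}))$. Grönwall's inequality gives
$$\rho_*\le C\Big(\rho(z)+\max_{k\le m}\Big|\sigma\sum_{i\le k}\xi_i\Big|\Big).$$
By Lévy's maximal inequality, the tail of the maximum is at most twice that of $|\mathcal N(0,\varsigma^2I_d)|$. The definition of $R$ then gives $\mathbb E\exp(\rho_*^2/(CR^2))\le2$.

The first bound in (9) and the hypothesis on $q$ now give $\mathbb Ee^{2q|W_{\rm blk}|}\le2$. The second gives $(\mathbb EW_{\rm blk}^4)^{1/2}\le C\delta^2$. For $|\lambda|\le q$ and real $x$,
$$e^{\lambda x}-1+\lambda(e^{-x}-1)=(e^{\lambda x}-1-\lambda x)+\lambda(e^{-x}-1+x)\le q^2x^2e^{q|x|}.$$
Put $x=W_{\rm blk}$ and take expectations. By (3), $\mathbb Ee^{-W_{\rm blk}}=1$. Cauchy–Schwarz then gives $\mathbb Ee^{\lambda W_{\rm blk}}\le1+Cq^2\delta^2$. ∎

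### A.4 Proof of Theorem 1

For large $C$ the hypothesis implies $\eta\le\tau_*/4$ and $T\ge1$. Let $m_0=\lfloor\tau_*/(2\eta)\rfloor$. Divide the $K$ transitions into $N\le4T/\tau_*$ blocks with lengths in $[m_0,2m_0)$.

Fix $|\lambda|\le2$. For the block $j+1,\dots,j+m$, define the operator
$$\mathcal Tf(z)=\mathbb E_\xi\big[e^{\lambda W_{\rm blk}}f(Y)\big].$$
We bound its norm from $L^2(\mu_{\beta_{j+m}})$ to $L^2(\mu_{\beta_j})$. Let $q=20/\kappa\ge20$, and define $b,t,b'$ by
$$\frac1b=1-\frac1q,\qquad\frac1t=\frac12-\frac1q,\qquad\frac1{b'}=\frac12+\frac1q .$$
Then $b'-b\ge1/2$ and $t-b'=8q/(q^2-4)\le10/q=\kappa/2$, so Lemma 1 applies. For $f\ge0$,
$$
\begin{aligned}
\|\mathcal Tf\|_{L^2(\mu_{\beta_j})}&\le\|e^{\lambda W_{\rm blk}}\|_q\,\|f(Y)\|_{b,t}\\
&\le\|e^{\lambda W_{\rm blk}}\|_q\,\|f(Y)\|_{b'}\\
&\le\|e^{\lambda W_{\rm blk}}\|_q\,\|e^{W_{\rm blk}/2}\|_q\,\|e^{-W_{\rm blk}/2}f(Y)\|_2\\
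&\le e^{Cq\delta^2}\,\|f\|_{L^2(\mu_{\beta_{j+m}})}.
\end{aligned}
$$
The first line is Hölder's inequality in $\xi$ and then in $z$. The second is Lemma 1, and the third is Hölder's inequality again. The fourth uses (3) and Lemma 2 with $2q$ in place of $q$, which is allowed because $q=C\Gamma$.

By the Markov property,
$$\mathbb Ee^{\lambda W}=\int\mathcal T_1\cdots\mathcal T_N1\,d\mu_0\le e^{CNq\delta^2}\le e^{C\Gamma T\delta^2}.$$
The quantity $C\Gamma T\delta^2$ is the claimed bound. Take $\lambda=1$ and use $\mathcal G=\mathbb EW\le\log\mathbb Ee^W$. Then take $\lambda=-2$ and use $\mathbb Ee^{-2W}=1+\mathrm{Var}(\hat Z/Z)$. ∎

### A.5 Proof of Theorem 2

**Step 1: the perturbed path.** Write $p_{\beta_k}=\mathcal N(m_k,\Lambda_k^{-1})$. For $0\le k\le K+1$ define
$$S_k=\Lambda_k^{-1}-\tfrac14\eta_k^2I\succeq\tfrac34\Lambda_k^{-1},\qquad g_k=\mathcal N(m_k,S_k).$$
Then $g_0$ is the prior and $g_{K+1}$ is the posterior. The quantities $m_k$ and $S_k^{\pm1/2}$ are smooth functions of $(\beta_k,\eta_k^2)\in[0,1]\times[0,\bar\eta^2]$. They therefore change by $O(\Delta_k)$ from $k-1$ to $k$.

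In the coordinates $(u,v)$ with $u=S_k^{-1/2}(\theta-m_k)$, substitution in (1) shows that $\Phi_k$ is the matrix
$$O_k=\begin{pmatrix}A_k&B_k\\-B_k&A_k\end{pmatrix},\qquad A_k=I-\tfrac12\eta_k^2\Lambda_k,\quad B_k=\eta_k\Lambda_kS_k^{1/2}.$$
The matrices $A_k,B_k$ are symmetric and commute, and $A_k^2+B_k^2=I$. So $O_k$ is orthogonal, which means $g_k(\theta_k)\pi(\hat v_k)=g_k(\theta_{k-1})\pi(v_{k-1})$. Inserting this in $\hat Z$ gives
$$W=\sum_{k=1}^{K+1}\log\frac{g_{k-1}}{g_k}(\theta_{k-1}). \tag{10}$$

**Step 2: contraction.** Let $\epsilon=(1-\gamma^2)/2$, $E=\mathrm{diag}(I,\sqrt{1+\epsilon}\,I)$ and $M_k=\mathrm{diag}(I,\gamma I)\,O_k$. For $x=(u,v)$ put $\hat v=A_kv-B_ku$. Then
$$|Ex|^2-|EM_kx|^2=\epsilon|v|^2+\big(1-(1+\epsilon)\gamma^2\big)|\hat v|^2\ge\epsilon(|v|^2+|\hat v|^2).$$
Also $c\eta_k^2|u|^2\le|B_ku|^2\le2|v|^2+2|\hat v|^2$. Hence $\|EM_kE^{-1}\|\le1-t_k$, where $t_k=c\eta_k^2\in(0,1)$ for a small constant $c$.

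Let $x_k=(S_k^{-1/2}(\theta_k-m_k),v_k)$ and
$$e_k=|E\,\mathbb Ex_k|+\big\|E\,(\mathbb Ex_kx_k^\top-I)\,E\big\|,$$
so that $e_0=0$. Passing from coordinates $k-1$ to coordinates $k$ is an affine map within $O(\Delta_k)$ of the identity. The transition then multiplies the mean by $M_k$, and sends $\mathbb Exx^\top-I$ to $M_k(\mathbb Exx^\top-I)M_k^\top$. Thus
$$e_k\le(1-t_k)\big(e_{k-1}+C\Delta_k(1+e_{k-1})\big).$$
Unimodality gives $\sum_k\Delta_k\le1+2\bar\eta^2$, so $1+e_k\le\prod_j(1+C\Delta_j)\le C$. It follows that $e_k\le(1-t_k)e_{k-1}+C\Delta_k$. By convexity of the square,
$$e_k^2\le(1-t_k)e_{k-1}^2+C\Delta_k^2/t_k .$$
Let $\mathcal A$ be the bracket in (4). Summing over $k\ge2$ and using $e_1\le C\Delta_1$ gives
$$e_K^2+\sum_{k=2}^K\eta_k^2e_{k-1}^2\le C\mathcal A. \tag{11}$$

**Step 3: the gap.** The $k$-th term of (10) is a quadratic polynomial in $x_{k-1}$ with coefficients $O(\Delta_k)$. Under $\mathcal N(0,I)$ its mean is $\mathrm{KL}(g_{k-1}\|g_k)=O(\Delta_k^2)$. Therefore
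$$\mathcal G\le C\sum_{k=1}^{K+1}(\Delta_k^2+\Delta_ke_{k-1}).$$
For $2\le k\le K$ use $\Delta_ke_{k-1}\le\Delta_k^2/\eta_k^2+\eta_k^2e_{k-1}^2$. For the last term use $\Delta_{K+1}e_K\le\Delta_{K+1}^2+e_K^2$. Together with (11), this proves (4).

In case (a), $\Delta_1=1/K+\eta^2$, $\Delta_{K+1}=\eta^2$, and all other $\Delta_k$ equal $1/K$. In case (b), $\sum_jn_j\ge K^2/4$, so $\Delta_k\le Cn_k/K^2$ for $k\le K$ and $\Delta_{K+1}\le C/K^2$. Every term of (4) is then $O(K^{-2})$. ∎

### A.6 Proof of Lemma 3

The inequality $D_k'\le\gamma_k^2D_k$ is Ornstein–Uhlenbeck contraction, applied conditionally on $\theta_k$.

All states have finite second moments, so no entropy equals $+\infty$. The entropy of $z_0$ is finite because $U_0$ grows at most quadratically. If $h(z_{k-1})$ is finite, then so is $h(\hat z_k)=h(z_{k-1})$, by volume preservation. Subadditivity makes $h(\theta_k)$ finite. Hence $D_k$, $D_k'$ and $h(z_k)$ are finite, and the induction continues.

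We have $D_k=h(\theta_k)-h(\hat z_k)-\mathbb E\log\pi(\hat v_k)$, and likewise for $D_{k-1}'$. Subtracting and summing,
$$\sum_{k=1}^K(D_k-D_{k-1}')=h(q_K)-h(p_0)+Q,\qquad Q=\frac12\sum_{k=1}^K\mathbb E\big(|\hat v_k|^2-|v_{k-1}|^2\big).$$
On the other hand, the definition of $\hat Z$ gives
$$\mathcal G=-\int\log p_1\,dq_K-h(p_0)+Q. \tag{12}$$
Comparing the two expressions proves the identity. The inequality follows from $D_k'\le\gamma_k^2D_k$. ∎

### A.7 Proof of Theorem 3

Constants now depend on the model.

**Part (a).** We may assume $\mathcal G\le1$. Put $\omega_k=1-\gamma_k^2$ for $k<K$, $\omega_K=1$, and $\Omega=\sum_k\omega_k$. Let $b_k=\mathbb E|\hat v_k|^2-d$. Since $\mathbb E|v_k|^2-d=\gamma_k^2b_k$, we have $Q=\frac12\sum_k\omega_kb_k$.

Talagrand's inequality for $\pi$ gives $\big|(\mathbb E|\hat v_k|^2)^{1/2}-\sqrt d\big|\le\sqrt{2D_k}$, so $|b_k|\le2\sqrt{2dD_k}+2D_k$. By Lemma 3 and Cauchy–Schwarz,
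$$|Q|\le\sqrt{2d\,\Omega\,\mathcal G}+\mathcal G .$$
Also $\mathcal W_2^2(q_K,p_1)\le2\mathcal G/\alpha$ and $\nabla U_1$ is Lipschitz, so $\big|-\int\log p_1\,dq_K-h(p_1)\big|\le C\sqrt{\mathcal G}$. Now (12) gives $|h(p_1)-h(p_0)|\le C\sqrt{\Omega\mathcal G}$, which proves (a).

**Part (b), Step 1: a function that detects the skew.** We construct a smooth compactly supported $\varphi(\theta,v)=\chi(\theta)\psi(v)$, with $\psi$ odd, and constants $\epsilon,c\in(0,1)$ such that
$$\int\varphi\circ\Psi_{\beta,\eta}\,d(q\otimes\pi)\ge c\eta^3\quad\text{if }0<\eta\le\epsilon,\ \ \beta\ge1-\epsilon,\ \ \mathcal W_2(q,p_1)\le\epsilon. \tag{13}$$

Since $p_1$ is not Gaussian, there is a point $\theta^*$ at which the cubic form $P(v)=\nabla^3U_1(\theta^*)[v,v,v]$ is nonzero. Take an even smooth bump function $B\ge0$. Let $P_1$ be the projection of $P$ onto the linear forms in $L^2(B\pi)$, and set $\psi=B\,(P-P_1)$. Then $\psi$ is odd, $\int v\psi\,d\pi=0$ and $\int P\psi\,d\pi>0$. For a bump function $\chi\ge0$ supported close enough to $\theta^*$,
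$$c_*=\frac1{24}\int\varphi(\theta,v)\,\nabla^3U_1(\theta)[v,v,v]\,d\mu_1>0 .$$

Consider $F(\beta,\eta,\theta)=\int\varphi(\Psi_{\beta,\eta}(\theta,v))\,d\pi(v)$. For $|\eta|\le1$ the integrand is $C^3$ and is supported in a fixed compact set. Reversing the momentum conjugates $\Psi_{\beta,\eta}$ to $\Psi_{\beta,-\eta}$, so $F$ is odd in $\eta$. Integration by parts gives
$$\partial_\eta F|_{\eta=0}=(\nabla\chi-\chi\nabla U_\beta)\cdot\int v\psi\,d\pi=0 .$$
Hence $F=\eta^3F_3(\beta,\theta)+o(\eta^3)$ uniformly, with $F_3$ continuous and compactly supported.

Expanding $U_1$ about the midpoint $x$ in (1) gives, locally uniformly,
$$H_1(\Psi_{1,\eta}z)-H_1(z)=\eta^3\Big(\tfrac1{24}\nabla^3U_1[v,v,v]-\tfrac14\nabla^2U_1[\nabla U_1,v]\Big)+O(\eta^4).$$
By volume preservation, and because $\psi$ is orthogonal to constants and linear forms,
$$\int\varphi\circ\Psi_{1,\eta}\,d\mu_1=\int\varphi\,e^{H_1-H_1\circ\Psi_{1,-\eta}}\,d\mu_1=c_*\eta^3+O(\eta^4).$$
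So $\int F_3(1,\cdot)\,dp_1=c_*$. The map $(\beta,q)\mapsto\int F_3(\beta,\cdot)\,dq$ is continuous, which proves (13).

**Step 2: reductions.** Part (a) gives $\mathcal G\ge c/(1+K\omega)$, so it remains to prove $\mathcal G\ge c\sqrt{\omega/K}$. This is immediate if $\mathcal G$ exceeds a fixed constant, and by (a) that covers $K\omega\le1$. It is also immediate if $K\omega>1$ and $\mathcal G>\omega$. We may therefore assume
$$K\omega>1,\qquad0<\mathcal G\le\min(\omega,\mathcal G_*).$$
Here $\mathcal G_*$ and $\eta_*\le\epsilon$ are chosen so that
$$\sqrt{2\mathcal G_*/\alpha}+\eta_*\sqrt d\le\tfrac12\min\{\epsilon,\mathcal W_2(p_0,p_1)\}.$$
For $1\le n\le K$, Lemma 3 and Cauchy–Schwarz give
$$\sum_{k=K-n}^K\sqrt{D_k}\le\sqrt{2n\mathcal G/\omega}. \tag{14}$$

**Step 3: the law of the position moves slowly.** Let $\tilde q_k=q_k*\mathcal N(0,\eta^2I/4)$. By (1),
$$\theta_{k-1}+\tfrac\eta2v_{k-1}=\theta_k-\tfrac\eta2\hat v_k .$$
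Apply Talagrand's inequality to the momentum conditionally on the position. The law of the left side is then within $\frac\eta2\sqrt{2D_{k-1}}$ of $\tilde q_{k-1}$, and the law of the right side is within $\frac\eta2\sqrt{2D_k}$ of $\tilde q_k$. Also $\mathcal W_2(q_k,\tilde q_k)\le\eta\sqrt d/2$.

Put $\ell=\omega/(\eta^2\mathcal G)$, so that $\ell\ge\eta^{-2}$. The triangle inequality and (14) give
$$\mathcal W_2(q_j,p_1)\le\sqrt{2\mathcal G/\alpha}+\eta\sqrt d+2\sqrt{n/\ell}\qquad\text{for }K-n\le j\le K. \tag{15}$$
Taking $n=K$ and $j=0$ shows that $\ell\le C_1K$, where $C_1=16/\mathcal W_2^2(p_0,p_1)$. That is,
$$\mathcal G\ge\frac{\omega}{C_1K\eta^2}. \tag{16}$$

Let $\epsilon'=\min(\epsilon/C_1,\epsilon^2/16)$, and decrease $\eta_*$ so that $\eta_*^2\le\epsilon'$. Then $n=\lfloor\epsilon'\ell\rfloor$ satisfies $\max(1,\epsilon'\ell/2)\le n\le\epsilon K$. By (15), estimate (13) applies to $(\beta_k,q_{k-1})$ for all $K-n<k\le K$.

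**Step 4: the skew accumulates.** We have $\|\varphi\circ\Psi_{\beta,\eta}-\varphi\|_\infty\le C\eta$, and $\varphi$ has mean zero under every $q\otimes\pi$. For $K-n<k\le K$, Pinsker's inequality and (13) give
$$\mathbb E\varphi(\hat z_k)-\mathbb E\varphi(z_{k-1})\ge c\eta^3-C\eta\sqrt{D_{k-1}} .$$
Let $\mathcal O$ be the refreshment operator. The Ornstein–Uhlenbeck generator maps $\psi$ to a bounded function, so $\|\mathcal O\psi-\psi\|_\infty\le C\min(1,-\log\gamma)\le C\omega$. Since $\mathcal O\psi-\psi$ has $\pi$-mean zero, Pinsker's inequality also gives
$$\mathbb E\varphi(z_k)-\mathbb E\varphi(\hat z_k)\ge-C\omega\sqrt{D_k}.$$
In the same way, $|\mathbb E\varphi(z_k)|\le C\sqrt{D_k}\le C\sqrt{\mathcal G/\omega}$ for every $k$. Summing over $K-n<k\le K$ and using (14),
$$c\,n\eta^3\le C\big((\eta+\omega)\sqrt n+1\big)\sqrt{\mathcal G/\omega}.$$
Since $n\eta^2\ge\epsilon'/2$, the term 1 can be absorbed. Squaring and inserting $n\ge\epsilon'\omega/(2\eta^2\mathcal G)$ gives
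$$\mathcal G\ge c\,\frac{\omega\eta^2}{\eta+\omega}\ge\frac c2\min(\eta,\omega)^2 .$$
If $\eta\le\omega$, multiply this by (16). If $\eta>\omega$, multiply it by $\mathcal G\ge c/(2K\omega)$, which follows from (a). In both cases $\mathcal G^2\ge c\,\omega/K$, as required.

Finally, $\sqrt{\omega/K}\ge K^{-2/3}$ when $\omega\ge K^{-1/3}$, and $1/(1+K\omega)\ge\frac12K^{-2/3}$ otherwise. ∎

### A.8 Proof of Theorem 4

Conditionally on $\varepsilon=(\varepsilon_1,\dots,\varepsilon_K)$, the noisy leapfrog maps are Lipschitz volume-preserving diffeomorphisms, so Lemma 3 applies. Bound each divergence in it from below by Talagrand's inequality and the distance between means, and then average over $\varepsilon$. With $\omega=1-\gamma^2$ and $m_{\rm pos}$ the posterior mean,
$$\mathcal G\ge\frac\alpha2|\mathbb E\theta_K-m_{\rm pos}|^2+\frac\omega2\sum_{k=1}^K\mathbb E\big|\mathbb E[\hat v_k\mid\varepsilon]\big|^2 .$$
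Let $a_k=\mathbb E\hat v_k$ and $a_0=0$. The vector $\mathbb E[\hat v_k\mid\varepsilon]$ is $\eta_k\varepsilon_k$ plus a function of $\varepsilon_1,\dots,\varepsilon_{k-1}$. Its mean square is therefore at least $|a_k|^2+\eta_k^2\sigma_\varepsilon^2$.

Put $x=|\mathbb E\theta_K-\mathbb E\theta_0|$. Since $\theta_k-\theta_{k-1}=\frac{\eta_k}2(v_{k-1}+\hat v_k)$,
$$\sigma_\varepsilon x\le\frac12\sum_k\sigma_\varepsilon|\eta_k|\big(|a_{k-1}|+|a_k|\big)\le\frac12\sum_k\big(|a_k|^2+\eta_k^2\sigma_\varepsilon^2\big).$$
Hence $\mathcal G\ge\frac\alpha2(\Delta-x)_+^2+\omega\sigma_\varepsilon x$. The cases $x\ge\Delta/2$ and $x<\Delta/2$ give the two terms of the minimum. ∎
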